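# Uncomputability of the Scale-Free Order of Linear Abstractions for Networks of Discrete-Time Switched Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional abstraction of a network is built one subsystem at a time. We ask how many states this wastes, and whether the least number of states per subsystem can be found. We consider infinite networks of identical, uncoupled linear switched subsystems. Abstractions are linear switched systems driven by the same inputs and modes as the network, and their error is the gain of a simulation function. The *scale-free order* is the limit of the least order of an abstraction of $N$ subsystems, divided by $N$.

We prove that this number is uncomputable. Suppose that the subsystems share one switching signal and have gain at most one, and fix $\varepsilon\in\{1/2,1/3,\dots\}$ and an integer $K>800/\varepsilon^2$. No algorithm distinguishes networks for which $800/\varepsilon^2$ states per subsystem give error $\varepsilon$ from networks that need $K$ states per subsystem even for error $1-\varepsilon$. Under independent switching, the order at a prescribed error cannot be approximated within any constant factor. For multivariable time-invariant subsystems and a prescribed $H_\infty$ error, order $1$ cannot be distinguished from order $K$. In all three cases, abstracting subsystems separately loses an unbounded factor, and no computable cluster size repairs this. Under independent switching, we also give a compositional construction whose order is bounded in terms of the scale-free order, the error and the number of inputs, provided that the error and the decay rate are relaxed.

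## 1. Introduction

Power grids, vehicle platoons and robot swarms consist of many similar units, and their size is often unknown at design time. Controller synthesis for such networks needs small models. A continuous abstraction is a system of lower order whose outputs stay close to those of the concrete system, with the mismatch certified by a simulation function [2]. For networks, the usual method is compositional: each subsystem is abstracted separately, and the results are interconnected [3]. Sharifi, Swikir, Noroozi and Zamani [1] used the small-gain theorem of [4] to extend this method to infinite networks of switched systems. Their decay rate and gain do not depend on the size of the network.

The purpose of an abstraction is to have few states, so two questions remain. Is a compositional abstraction close to the smallest one? If not, can a nearly smallest one be constructed automatically? One might expect any difficulty to come from the coupling between subsystems. We show that both answers are negative when there is *no coupling*, even though every subsystem forgets its past after finitely many steps.

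We work with linear abstractions that receive the same input as the concrete network and whose matrices depend on the current mode. Let $n_N(\gamma)$ be the least order of an abstraction of $N$ identical subsystems with error $\gamma$, and let $\bar n(\gamma)=\lim n_N(\gamma)/N$. The best subsystem-wise construction uses $n_1(\gamma)$ states per subsystem. We prove that no algorithm distinguishes the following alternatives, however large the constant $K$ is.

| Setting | First alternative | Second alternative |
|---|---|---|
| Common switching, gain at most one (Theorem 7) | $\bar n(\varepsilon)\le 800/\varepsilon^2$ | $\bar n(1-\varepsilon)\ge K$ |
| Independent switching, $r$ given (Theorem 9) | $\bar n(1)\le r$ | $\bar n(1)\ge Kr$ |
| No switching, multivariable, $H_\infty$ error (Theorem 11) | $\bar n(1)\le 1$ | $\bar n(1)\ge K$ |

Independent switching is the general model of [1], and common switching is the situation of its microgrid example. The first row has an arbitrarily large gap in both order and error, whereas the other two concern a prescribed error. Some difference is unavoidable. Under independent switching, Theorem 10 bounds $n_1$ at a relaxed error and decay rate in terms of $\bar n$, independently of the number of states and modes of the subsystem.

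Model reduction provides upper bounds on the order of switched systems [6] and networks [7]. The closest negative result known to us is that of Ghane and Hassibi [8], who show that $H_\infty$ reduction of a single system is NP-hard. That problem is nevertheless decidable. The undecidability theorem of Blondel and Tsitsiklis [9] concerns arbitrarily long matrix products at the stability boundary, whereas our hard instances are nilpotent. Savings from treating many copies together are familiar in communication complexity [10], and unbounded block size causes undecidability in matroid representation [11].

Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [12]. The link established here is that *the number of subsystems abstracted together acts as the dimension of an entangled strategy*. Section 4 uses Håstad's test [14], whose operator version is due to O'Donnell and Yuen (see [16]) and to Taller and Vidick [15]. Sections 5 and 6 borrow the encoding of games by sparse solutions of linear equations [17], the inner-product extractor [18], and moment matrices [19].

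Sections 2 and 3 describe the networks and their abstractions. Section 4 contains the main result. Sections 5 and 6 treat independent switching and time-invariant systems, and Section 7 gives an explicit example.

## 2. Preliminaries and System Description

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\tau(X)$ for the trace of $X$ divided by its size. When the number $N$ of subsystems is fixed, we put

$$\|X\|_2^2=\operatorname{tr}(X^*X)/N,\qquad \operatorname{rk}X=\operatorname{rank}(X)/N$$

for matrices of any shape. We let $\operatorname{Sym}X=(X+X^*)/2$, and $X_+$ is the positive part of a Hermitian matrix. Three standard facts will be used.

- **(F1)** $|\tau(X)|^2\le \operatorname{rk}X\,\|X\|_2^2$ for $N\times N$ matrices.
- **(F2)** If $X\preceq Y$, then $\|X_+\|_2\le\|Y\|_2$.
- **(F3)** If $\operatorname{diag}(X_j)$ is within $\eta$ in $\|\cdot\|_2$ of a matrix $Y$, there are $X_j'$ with $\|X_j-X_j'\|_2\le\eta$, $\|X_j'\|_2\le\|X_j\|_2$ and $\sum_j\operatorname{rk}X_j'\le\operatorname{rk}Y$. This follows from the Eckart–Young theorem by deleting the smallest singular values.

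### 2.2. Infinite networks

A subsystem $\Sigma=(A_s,B_s,C_s)_{s\in S}$ has a finite mode set $S$ and real matrices. The infinite network consists of the copies

$$x_i(k+1)=A_{\sigma_i(k)}x_i(k)+B_{\sigma_i(k)}u_i(k),\qquad y_i(k)=C_{\sigma_i(k)}x_i(k),\qquad i\in\mathbb N .$$

There are no internal inputs, so the gain operator in the small-gain condition of [1] is zero. The first $N$ copies form the truncation $\Sigma^{\langle N\rangle}$. Under *independent switching* its mode set is $S^N$. Under *common switching* all $\sigma_i$ coincide, and its matrices are $A_s\otimes I_N$, $B_s\otimes I_N$ and $C_s\otimes I_N$.

We fix a rational rate $\mu\in(0,1)$ and assume that the products of the matrices $A_s/\mu$ are bounded. We call $\Sigma$ *nilpotent* if all sufficiently long products vanish. Inputs to algorithms have rational entries.

### 2.3. Projection games

**Definition 1.** A *game* consists of disjoint finite question sets $\mathcal P,\mathcal Q$, a rational distribution on $\mathcal P\times\mathcal Q$, a finite nonempty answer set $\mathsf A_t$ for each question $t$, and a map $\pi=\pi_{pq}:\mathsf A_p\to\mathsf A_q$ for each pair $(p,q)$ in the support. We require $|\mathcal P|=|\mathcal Q|$ and uniform marginals. Let $J$ be the set of question–answer pairs, and put

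$$\omega_N=\max\ \mathbb E_{p,q}\sum_{a\in\mathsf A_p}\tau(P_{pa}P_{q\pi(a)}).$$

The maximum is over real positive semidefinite $N\times N$ matrices with $\sum_aP_{ta}\preceq I$ for every $t$. The game is *perfect* if real orthogonal projections of some finite size solve

$$\sum_{b}X_{qb}=I,\qquad \sum_{a:\,\pi_{pq}(a)=b}X_{pa}=X_{qb}\tag{1}$$

for all $(p,q)$ in the support and all $b\in\mathsf A_q$.

In such a solution, the projections belonging to one question sum to $I$ and are therefore mutually orthogonal.

**Proposition 2** ([12, 13]). *For each $\delta>0$, there is an algorithm that maps a Turing machine to a game which is perfect if the machine halts, and has $\omega_N<\delta$ for all $N$ otherwise.*

This is the label cover form of $\mathrm{MIP}^*=\mathrm{RE}$; see [16, Section 1.3.2]. The games of [12] have a perfect oracularizable strategy in the halting case and entangled value at most $1/2$ otherwise. Passing to a projection game preserves perfectness and a constant gap [15, Lemmas 2.6–2.8]. Parallel repetition then lowers the value below $\delta$ [13, Theorem 1]. Complex projections become real on doubling the dimension. Finally, splitting questions into equally likely copies gives the required marginals without changing $\omega_N$.

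## 3. Abstractions and Their Scale-Free Order

**Definition 3.** Let $(A_s,B_s,C_s)$ and $(\hat A_s,\hat B_s,\hat C_s)$ be linear switched systems with the same modes, input space and output space. The second is a *$\gamma$-abstraction* of the first, with rate $\mu$, if there are nonnegative functions $V_s$ such that, for all $s,s',x,\hat x,u$,

$$\begin{aligned}|C_sx-\hat C_s\hat x|^2&\le V_s(x,\hat x),\\ V_{s'}(A_sx+B_su,\hat A_s\hat x+\hat B_su)&\le\mu^2V_s(x,\hat x)+\gamma^2|u|^2 .\end{aligned}\tag{2}$$

Its *order* is the dimension of $\hat x$.

These are the simulation functions of [1] with exponents $2$ and interface $u=\hat u$, as in approximate bisimulation [5]. Some restriction is needed before the order can be minimized, since the interface $u=0$ makes the zero system an abstraction of every stable system.

Let $n_N^{\rm ind}(\gamma)$ and $n_N^{\rm com}(\gamma)$ be the least orders of a $\gamma$-abstraction of $\Sigma^{\langle N\rangle}$ in the two switching regimes. Adding simulation functions shows that both sequences are subadditive. Hence the *scale-free order*

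$$\bar n(\gamma)=\lim_{N\to\infty}\frac{n_N(\gamma)}N=\inf_N\frac{n_N(\gamma)}N$$

exists in each regime. The ratio $n_N/N$ is the cost per subsystem of abstracting the infinite network in clusters of size $N$.

For a mode sequence $w=(s_0,s_1,\dots)$, read backward in time, define

$$H_k(w)=\mu^{1-k}C_{s_0}A_{s_1}\cdots A_{s_{k-1}}B_{s_k},\qquad k\ge1 .$$

Define $\hat H_k$ in the same way, and put $E_k=H_k-\hat H_k$ and $\gamma_0=\sup_w\|[E_1(w)\ E_2(w)\ \cdots]\|$.

**Proposition 4.** *Every $\gamma$-abstraction has $\gamma_0\le\gamma$. Conversely, if $\gamma_0<\gamma$ and the products of the $A_s/\mu$ and of the $\hat A_s/\mu$ are bounded, then (2) holds with a quadratically bounded function $V$.*

*Proof.* Start both systems at zero and take $\sigma(k-l)=s_l$. The output error is $e(k)=\sum_{l=1}^kE_l(w)\mu^{l-1}u(k-l)$, and (2) gives

$$|e(k)|^2\le\mu^{2k}V_{\sigma(0)}(0,0)+\gamma^2\sum_{l=1}^k|\mu^{l-1}u(k-l)|^2 .$$

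Scaling $u$ removes the constant term, so $\gamma_0\le\gamma$.

For the converse, start from $(x,\hat x)$ and put

$$V(x,\hat x)=\sup_{k\ge0,\,\sigma,\,u}\Big(\mu^{-2k}|e(k)|^2-\gamma^2\sum_{j<k}\mu^{-2j-2}|u(j)|^2\Big).$$

For some constant $c_0$, this is at most $\sup_{t\ge0}[(c_0|(x,\hat x)|+\gamma_0t)^2-\gamma^2t^2]$, which is a finite multiple of $|(x,\hat x)|^2$. Taking $k=0$ gives the first inequality in (2). Prepending one step to a trajectory gives the second. ∎

All our reductions follow one pattern. An instance has a first alternative, which is an upper bound on a scale-free order, and a second alternative $\bar n(\gamma)\ge R$. An algorithm *distinguishes* them if it halts with the correct answer on every instance satisfying one of them.

**Lemma 5.** *Let $\delta>0$ be rational. Suppose that from each game one can compute a finite, possibly empty, list of instances with the following properties.*

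- **(C)** *If the game is perfect, some listed instance satisfies the first alternative.*
- **(S)** *If a listed instance has $n_N(\gamma)\le RN$, then $\omega_N\ge\delta$.*

*Then no algorithm distinguishes the alternatives.*

*Proof.* Apply Proposition 2 to a machine, and run the supposed algorithm in parallel on the list. If the machine halts, some run returns the first alternative. Otherwise all runs return the second. This decides the halting problem. ∎

## 4. Order of Abstractions under Common Switching

The savings come from one random projection shared by all subsystems. The following lemma is a standard estimate of Johnson–Lindenstrauss type.

**Lemma 6.** *Let $\mathcal W$ be a finite set of real orthogonal $d\times d$ matrices, and let $r\ge400$ be an integer. For every sufficiently large multiple $N$ of $d$, there is $\Gamma\in\mathbb R^{rN\times N}$ such that*

$$\|\Gamma^\top(W\otimes I)\Gamma-\tau(W)I_N\|\le10/\sqrt r\qquad\text{for all }W\in\mathcal W .$$

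*Proof.* Give $\Gamma$ independent centered Gaussian entries of variance $1/(rN)$. For unit vectors $\zeta,\xi$, the number $\zeta^\top\Gamma^\top(W\otimes I)\Gamma\xi$ is a quadratic form in standard Gaussians with mean $\tau(W)\zeta^\top\xi$. Its symmetrized matrix $M$ has $\|M\|\le1/(rN)$ and Frobenius norm $\|M\|_F\le(rN)^{-1/2}$.

Such a form deviates from its mean by more than $2\|M\|_F\sqrt t+2\|M\|t$ with probability at most $2e^{-t}$; see [20, Example 2.12]. For $t=5N$, this threshold is below $5/\sqrt r$. Let $\zeta,\xi$ range over a $1/4$-net of the sphere with at most $9^N$ points. The total failure probability is at most $2|\mathcal W|81^Ne^{-5N}$, which tends to zero. The operator norm is at most twice the maximum over the net. ∎

For $F:S^3\to[-1,1]$, let $\Sigma_F$ be the single-input single-output subsystem on $\mathbb R^S\oplus\mathbb R^S$ given by

$$B_s=(e_s,0),\qquad A_s(\xi,\xi')=(0,\mu F(\cdot,s,\cdot)\xi),\qquad C_s(\xi,\xi')=\xi'_s .$$

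It is a two-step delay with a mode-dependent gain: $H_2(w)=F(s_0,s_1,s_2)$, and all other $H_k$ vanish. The system of order zero is a $\gamma$-abstraction for every $\gamma>1$. Thus error $1-\varepsilon$ is barely better than having no model.

**Theorem 7.** *Fix $\varepsilon\in\{1/2,1/3,\dots\}$ and an integer $K>800/\varepsilon^2$. No algorithm, given $\Sigma_F$, distinguishes*

$$\bar n^{\rm com}(\varepsilon)\le800/\varepsilon^2\qquad\text{from}\qquad\bar n^{\rm com}(1-\varepsilon)\ge K .$$

*Proof.* Given a game, let $S$ consist of the pairs $(t,f)$, where $t$ is a question and $f\in\{\pm1\}^{\mathsf A_t}$. Draw $(p,q)$ from the game. Then draw uniform $f\in\{\pm1\}^{\mathsf A_q}$, $g\in\{\pm1\}^{\mathsf A_p}$ and $\varsigma\in\{\pm1\}$, and draw $\nu\in\{\pm1\}^{\mathsf A_p}$ with each entry equal to $-1$ with probability $\varepsilon/8$. All these draws are independent. Put

$$s_0=(q,f),\qquad s_1=(p,\ \varsigma\,\nu\,g\,(f\circ\pi)),\qquad s_2=(p,g).$$

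List all $\Sigma_F$ for which $F$ takes values in $\frac\varepsilon2\mathbb Z\cap[-1,1]$ and

$$\mathbb E[\varsigma F(s_0,s_1,s_2)]\ge1-\varepsilon/2.\tag{3}$$

We verify the hypotheses of Lemma 5.

*Condition (C).* Let projections $P_{ta}$ solve (1). The matrices $O_{(t,f)}=\sum_af(a)P_{ta}$ are orthogonal. On the random triple above,

$$O_{s_0}O_{s_1}O_{s_2}=\varsigma\sum_a\nu(a)P_{pa},\qquad\text{so}\qquad \mathbb E[\varsigma\,\tau(O_{s_0}O_{s_1}O_{s_2})]=1-\varepsilon/4 .$$

Define $F$ on all of $S^3$ by rounding $\tau(O_{s_0}O_{s_1}O_{s_2})$ to the grid. The rounding error is at most $\varepsilon/4$, so (3) holds.

Apply Lemma 6 to all triple products, with $r=400/\varepsilon^2$. On $\mathbb R^{rN}\oplus\mathbb R^{rN}$, set

$$\hat B_su=((O_s\otimes I)\Gamma u,0),\quad \hat A_s(\xi,\xi')=(0,\mu(O_s\otimes I)\xi),\quad \hat C_s(\xi,\xi')=\Gamma^\top(O_s\otimes I)\xi' .$$

Then $\gamma_0\le3\varepsilon/4$. By Proposition 4, this is an $\varepsilon$-abstraction of order $800N/\varepsilon^2$.

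*Condition (S).* Take a listed $F$ and a $(1-\varepsilon)$-abstraction of order at most $KN$. Proposition 4 gives $\|\hat H_2-FI\|\le1-\varepsilon$ on all triples. Hence

$$\|\hat H_2\|\le2,\qquad \mathbb E[\varsigma\,\tau(\hat H_2)]\ge\varepsilon/2 .$$

The abstract matrices themselves may be arbitrarily large, so we first normalize them. Let $W_o=\mathbb E\,\hat C_{s_0}^\top\hat C_{s_0}$ and $W_c=\mathbb E\,\hat B_{s_2}\hat B_{s_2}^\top$. Using pseudoinverses, put

$$\mathsf C_s=\hat C_sW_o^{-1/2},\qquad \mathsf M_s=\mu^{-1}W_o^{1/2}\hat A_sW_c^{1/2},\qquad \mathsf B_s=W_c^{-1/2}\hat B_s .$$

Then $\hat H_2=\mathsf C_{s_0}\mathsf M_{s_1}\mathsf B_{s_2}$ whenever $s_0$ and $s_2$ lie in the supports of their marginals. Moreover,

$$\mathbb E\|\mathsf C_{s_0}\|_2^2\le K,\qquad \mathbb E\|\mathsf B_{s_2}\|_2^2\le K,\qquad \|\mathsf M_s\|_2^2\le4 .$$

The last bound holds because $\|\mathsf M_s\|_2^2$ is the mean of $\|\hat H_2(s_0,s,s_2)\|_2^2$ when $s_0$ and $s_2$ are drawn independently from their marginals.

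Put $L=16K/\varepsilon$. Let $\Pi_s$ and $\Pi_s'$ be the spectral projections of $\mathsf C_s\mathsf C_s^\top$ and $\mathsf B_s^\top\mathsf B_s$ for the interval $[0,L]$. Both $\mathbb E\tau(I-\Pi_{s_0})$ and $\mathbb E\tau(I-\Pi'_{s_2})$ are at most $K/L$. Since $\|\hat H_2\|\le2$,

$$\mathbb E\,|\tau(\Pi_{s_0}\hat H_2\Pi'_{s_2})-\tau(\hat H_2)|\le4K/L=\varepsilon/4 .$$

Replace $\mathsf C_s$ by $\Pi_s\mathsf C_s$ and $\mathsf B_s$ by $\mathsf B_s\Pi_s'$. We now have

$$\mathsf C_s\mathsf C_s^\top\preceq LI,\qquad \mathsf B_s^\top\mathsf B_s\preceq LI,\qquad \mathbb E[\varsigma\,\tau(\mathsf C_{s_0}\mathsf M_{s_1}\mathsf B_{s_2})]\ge\varepsilon/4 .\tag{4}$$

Expand $\mathsf B_{(p,g)}=\sum_{\beta\subseteq\mathsf A_p}\mathsf B_{p\beta}\prod_{a\in\beta}g(a)$, and expand $\mathsf M$ and $\mathsf C$ likewise. Let $\beta'\subseteq\mathsf A_q$ be the set of answers with an odd number of preimages in $\beta$. Averaging over $f,g,\varsigma,\nu$ turns the last inequality in (4) into

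$$\mathbb E_{p,q}\sum_{|\beta|\text{ odd}}(1-\varepsilon/4)^{|\beta|}\,\tau(\mathsf C_{q\beta'}\mathsf M_{p\beta}\mathsf B_{p\beta})\ge\varepsilon/4 .$$

Parseval's identity gives $\sum_\beta\|\mathsf M_{p\beta}\|_2^2\le4$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{p,q}\sum_{|\beta|\text{ odd}}(1-\varepsilon/4)^{2|\beta|}\,\|\mathsf B_{p\beta}\mathsf C_{q\beta'}\|_2^2\ge\varepsilon^2/64.\tag{5}$$

Define $N\times N$ matrices

$$P_{pa}=\frac1L\sum_{\beta\ni a}\frac{\mathsf B_{p\beta}^\top\mathsf B_{p\beta}}{|\beta|},\qquad P_{qb}=\frac1L\sum_{\alpha\ni b}\frac{\mathsf C_{q\alpha}\mathsf C_{q\alpha}^\top}{|\alpha|}.$$

They are admissible in Definition 1, by (4) and Parseval's identity. If $|\beta|$ is odd, then $\beta'$ is nonempty, and at least $|\beta'|$ elements of $\beta$ are mapped into $\beta'$. Therefore

$$\omega_N\ge\frac1{L^2}\,\mathbb E_{p,q}\sum_{|\beta|\text{ odd}}\frac{\|\mathsf B_{p\beta}\mathsf C_{q\beta'}\|_2^2}{|\beta|}\ge\frac{\varepsilon^5}{2^{15}K^2}.$$

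The last step uses (5) and $1/k\ge\frac\varepsilon2(1-\varepsilon/4)^{2k}$. The bound does not depend on the game, so Lemma 5 applies. ∎

## 5. Order of Abstractions under Independent Switching

### 5.1. Prescribed error

The abstraction in Section 4 applies one mode to a mixture of all subsystems, which is no longer possible. We use time-invariant abstractions instead, and encode the game in the ranks of their residues. The next lemma recovers a strategy from those ranks.

**Lemma 8.** *Let $L\ge1$ and $\eta=1/(64L^2|J|)$. Let real $N\times N$ matrices $X_j$ solve (1), and let real matrices $X'_j$ satisfy $\|X_j-X_j'\|_2\le\eta$. Suppose that*

$$\mathbb E_t\sum_a\big(\operatorname{rk}X'_{ta}+\|X'_{ta}\|_2^2\big)\le L$$

*both for uniform $t\in\mathcal P$ and for uniform $t\in\mathcal Q$. Then $\omega_N\ge2^{-18}L^{-7}$.*

*Proof.* Put $\Xi_t=\sum_aX'_{ta}X_{ta}'^\top$. Let $\Pi_t$ be its spectral projection for $[0,L_t]$, where $L_q=2L$ and $L_p=128L^3$. Then $\mathbb E\tau(\Pi_q)\ge1/2$ and $\mathbb E\tau(I-\Pi_p)\le1/(128L^2)$.

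The first equation in (1) gives $\mathbb E\sum_b\tau(\Pi_qX'_{qb})\ge1/2-|J|\eta\ge1/4$. By (F1) and the Cauchy–Schwarz inequality,

$$\mathbb E\,\tau(\Pi_q\Xi_q)=\mathbb E\sum_b\|\Pi_qX'_{qb}\|_2^2\ge\frac1{16L}.$$

Set $Y_a=X_{q\pi(a)}'^\top\Pi_q\Pi_pX'_{pa}$. For fixed $(p,q)$, the residuals of $X'$ in the second equation of (1) have norms summing to at most $|J|\eta$. Since $0\preceq\Xi_q\Pi_q\preceq2LI$,

$$\mathbb E\sum_a\tau(Y_a)\ge\mathbb E\,\tau(\Xi_q\Pi_q\Pi_p)-\sqrt L\,|J|\eta\ge\frac1{16L}-\frac1{64L}-\frac1{64L}=\frac1{32L}.$$

A second use of (F1) gives $\mathbb E\sum_a\|Y_a\|_2^2\ge2^{-10}L^{-3}$. Finally, the matrices $P_{ta}=\Pi_tX'_{ta}X_{ta}'^\top\Pi_t/L_t$ are admissible, and $\tau(P_{pa}P_{q\pi(a)})=\|Y_a\|_2^2/(256L^4)$. ∎

**Theorem 9.** *Fix an integer $K\ge2$. No algorithm, given a nilpotent multi-input single-output subsystem and a positive integer $r$, distinguishes $\bar n^{\rm ind}(1)\le r$ from $\bar n^{\rm ind}(1)\ge Kr$.*

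*Proof.* We construct an instance with an integer error bound $\gamma$. Dividing its output by $\gamma$ gives the statement.

*Construction.* Put $r=|\mathcal P|+|\mathcal Q|$, $m=|J|$ and $T=2m-1$. Use linear programming to find a rational scalar solution $x^0\in[0,1]^J$ of (1). A perfect game has one, as taking traces shows. If there is none, output the empty list. Note that $|x^0|^2\le\sum_jx_j^0=r$.

Choose distinct rationals $\theta_j\in(0,1/2]$, and define $\Theta:\mathbb R^J\to\mathbb R^{T\times J}$ by $(\Theta x)_{kj}=\theta_j^{k-1}x_j$. We regard elements of $\mathbb R^{T\times J}$ as row vectors. Let $h^0=\Theta x^0$, and let $\mathcal L$ be the image under $\Theta$ of the solution space of the homogeneous version of (1).

Take a large integer $\gamma\ge\sqrt{10r}$. Choose a rational orthogonal basis of $\mathcal L^\perp$ whose vectors satisfy

$$\gamma^2-5r\le|\phi|^2\le\gamma^2-4r .$$

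List these vectors and their negatives, with repetitions allowed, as $(\phi_c)_{c\in\mathbb F_Q}$ for a prime $Q$. Let $S=\mathbb F_Q^{\,\ell}$. The numbers $\gamma$ and $\ell$ are specified below, with $\gamma$ chosen first.

The subsystem has one register $\xi_s\in\mathbb R^{T\times J}$ for each mode. In mode $s$, it adds all registers, shifts the sum by one lag, multiplies it by $\mu$, and inserts $u\in\mathbb R^J$ at lag one. It stores the result in $\xi_s$ and clears the other registers. Its output in mode $s_0$ is $\sum_s\langle h^0+\phi_{\langle s_0,s\rangle},\xi_s\rangle$. It is nilpotent, and

$$[H_1\ \cdots\ H_T]=h^0+\phi_{\langle s_0,s_1\rangle},\qquad H_k=0\quad(k>T).$$

*Condition (C).* Let $N\times N$ projections $P_j$ solve (1), and let $u_j\in\mathbb R^N$ collect the $j$th inputs of the $N$ subsystems. Consider the time-invariant system

$$\hat x_j^+=\mu\theta_j\hat x_j+P_ju_j,\qquad \hat x_j\in\operatorname{im}P_j,\qquad \hat y=\sum_j\hat x_j .$$

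Its order is $rN$. For any independent switching signals, $[E_1\cdots E_T]=D+\Phi$, with blocks

$$D_{kj}=\theta_j^{k-1}(x_j^0I-P_j),\qquad \Phi_{kj}=\operatorname{diag}_i\big((\phi_{c_i})_{kj}\big)$$

for some $c_1,\dots,c_N$. At each matrix position, the entries of the $D_{kj}$ form a vector in $\mathcal L$. Hence $D\Phi^\top=0$, whatever the $c_i$ are. Also,

$$\Phi\Phi^\top\preceq(\gamma^2-4r)I,\qquad DD^\top\preceq\tfrac43\sum_j\big((x_j^0)^2I+P_j\big)\preceq\tfrac83rI,\qquad \sum_{k>T}E_kE_k^\top\preceq\tfrac13rI .$$

Thus $\gamma_0^2\le\gamma^2-r$, and Proposition 4 applies.

*Condition (S).* Take a $\gamma$-abstraction of order at most $KrN$. Drive all subsystems by common modes $s_0,s_1,\dots$ that are independent and uniform. Let $Z(s_0,s_1)$ be the conditional mean of $[\hat H_1\cdots\hat H_T]$ given $s_0,s_1$. Let $\bar Z=\mathbb EZ$ and $Z_c=\mathbb E[Z\mid\langle s_0,s_1\rangle=c]$. By Proposition 4, $\|Z\|\le3\gamma$.

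We claim that one can compute $\ell$, independently of $N$, so that

$$\|Z_c-\bar Z\|_2\le1/\gamma\qquad\text{for all }c.\tag{6}$$

Indeed, $Z=\mathsf C_{s_0}\mathsf R_{s_1}$ with inner dimension at most $KrN$. Normalizing by $W_o$ as in Section 4 gives $\mathbb E\|\mathsf C\|_2^2\le Kr$ and $\mathbb E\|\mathsf R\|_2^2=\mathbb E\|Z\|_2^2\le9\gamma^2$. For a nontrivial character $\chi$ of $\mathbb F_Q$, Parseval's identity gives

$$\mathbb E_{s_0}\big\|\mathbb E_{s_1}\chi(\langle s_0,s_1\rangle)\mathsf R_{s_1}\big\|_2^2\le9\gamma^2/|S| .$$

So $W_\chi=\mathbb E[\chi(\langle s_0,s_1\rangle)Z]$ has trace norm at most $3\gamma N\sqrt{Kr/|S|}$. Since $\|W_\chi\|\le3\gamma$, we get $\|W_\chi\|_2^2\le9\gamma^2\sqrt{Kr/|S|}$. Also $\mathbb E\chi(\langle s_0,s_1\rangle)=1/|S|$. Expanding the indicator of $\langle s_0,s_1\rangle=c$ in characters now proves (6) for large $\ell$.

Put $D=h^0\otimes I-\bar Z$ and $D_c=h^0\otimes I-Z_c$, and write $D[\phi]=\sum_{k,j}\phi_{kj}D_{kj}$. By convexity, $\|D_c+\phi_c\otimes I\|\le\gamma$. Therefore

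$$D_cD_c^\top+2\operatorname{Sym}D_c[\phi_c]\preceq5rI.\tag{7}$$

By (6), $\|D_c[\phi_c]-D[\phi_c]\|_2\le1$. Applying (F2) to (7), for both signs of each basis vector, gives

$$\|\operatorname{Sym}D[\phi_c]\|_2\le5r+2\le6r .$$

For one of the two signs, $\tau(D[\phi_c])\ge0$. The trace of (7) then gives $\|D_c\|_2^2\le6r$, and so $\|D\|_2\le4\sqrt r$.

Project the family $(\operatorname{Sym}D_{kj})$ entrywise onto $\mathcal L$. As $|\phi_c|\ge\gamma/2$, this moves it by at most $12r\sqrt{Tm}/\gamma$. We obtain an exact solution $(X_j)$ of (1) with

$$\|\operatorname{Sym}\bar Z_{kj}-\theta_j^{k-1}X_j\|_2\le\frac{12r\sqrt{Tm}}\gamma,\qquad \sum_j\|X_j\|_2^2\le(|x^0|+\|D\|_2)^2\le25r .$$

The blocks of $\bar Z$ are Markov parameters of the time-invariant system $(\mathbb E\hat A_s/\mu,\mathbb E\hat B_s,\mathbb E\hat C_s)$. Hence the block Hankel matrix $[\sum_j\bar Z_{k+l-1,j}]_{k,l\le m}$ has rank at most $KrN$. Its symmetric part has rank at most $2KrN$, and lies within $c_0/\gamma$ in $\|\cdot\|_2$ of

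$$(\mathcal V\otimes I)\operatorname{diag}(X_j)(\mathcal V\otimes I)^\top,\qquad \mathcal V=(\theta_j^{k-1})_{k\le m,\,j\in J}.$$

Here $c_0$ is computable from the game, and the Vandermonde matrix $\mathcal V$ is invertible.

Let $L=4K+50$, with $\eta$ as in Lemma 8, and choose $\gamma\ge c_0\|\mathcal V^{-1}\|^2/\eta$. By (F3), there are $X_j'$ within $\eta$ of $X_j$ such that

$$\sum_j\big(\operatorname{rk}X_j'+\|X_j'\|_2^2\big)\le(2K+25)r .$$

Each side of the game has $r/2$ questions, so Lemma 8 gives $\omega_N\ge2^{-18}L^{-7}$. Lemma 5 completes the proof. ∎

### 5.2. A compositional construction with relaxed error

Independent switching limits what subsystems can share. The bound below involves neither the number of states nor the number of modes of $\Sigma$.

**Theorem 10.** *Let $\Sigma$ have $m$ inputs and satisfy $\|H_k(w)\|\le1$ for all $k,w$. Let $\gamma\in(0,1)$ and $\vartheta\in(\mu,1)$, and put $T=\lceil\log\gamma/\log\vartheta\rceil$. Then the single subsystem $\Sigma$ has an abstraction with rate $\mu/\vartheta$, error $7\sqrt m\,\gamma/(1-\vartheta)^2$, and order at most*

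$$4mT^2(3/\gamma)^{2\bar n^{\rm ind}(\gamma)} .$$

*Proof.* Write $\tilde A_s=A_s/\mu$, and define

$$|x|_l=\max_{s_0,\dots,s_l}|C_{s_0}\tilde A_{s_1}\cdots\tilde A_{s_l}x|,\qquad \mathcal R_{ij}=\{\tilde A_{s_1}\cdots\tilde A_{s_{i-1}}B_{s_i}e_j:\ s_1,\dots,s_i\in S\}.$$

We first show that if $M$ points of $\mathcal R_{ij}$ have pairwise $|\cdot|_l$-distances above $6\gamma$, then

$$M\le4(3/\gamma)^{2\bar n^{\rm ind}(\gamma)}.\tag{8}$$

Fix $N$ and a $\gamma$-abstraction of order $n_N^{\rm ind}(\gamma)$. A Hamming ball of radius $N/2$ in $\{1,\dots,M\}^N$ has at most $2^NM^{N/2}$ words. So there is a code with at least $(M/4)^{N/2}$ words and pairwise distances at least $N/2$.

For each codeword, apply the impulse $e_j/\sqrt N$ to every subsystem, and give each subsystem the modes that produce its assigned point. Record the resulting abstract state, divided by $\mu^{i-1}$. In the abstract version of $|\cdot|_l$, these states have seminorm at most $2$, by Proposition 4. Their pairwise distances exceed $6\gamma/\sqrt2-2\gamma>2\gamma$, because every subsystem may use its own separating continuation. Comparing volumes gives $(M/4)^{N/2}\le(3/\gamma)^{n_N^{\rm ind}(\gamma)}$. Letting $N\to\infty$ proves (8).

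For $j\le m$ and $1\le i\le k\le T$, choose a maximal subset $\mathcal N_{ijk}\subseteq\mathcal R_{ij}$ with pairwise $|\cdot|_{k-i}$-distances above $6\gamma$. The abstraction has one basis vector $[\xi]$ for each element of the disjoint union of these sets. Its matrices are as follows.

- $\hat B_se_j$ is the sum over $k$ of the basis vector of a point of $\mathcal N_{1jk}$ nearest to $B_se_j$.
- For $\xi\in\mathcal N_{ijk}$ with $i<k$, put $\hat C_s[\xi]=0$ and $\hat A_s[\xi]=\mu[\xi']$, where $\xi'\in\mathcal N_{i+1,j,k}$ is nearest to $\tilde A_s\xi$.
- For $\xi\in\mathcal N_{kjk}$, put $\hat C_s[\xi]=C_s\xi$ and $\hat A_s[\xi]=0$.

By (8), the order is as claimed. Since $|\tilde A_sx|_{l-1}\le|x|_l$, each rounding contributes at most $6\gamma$ to the final output. Thus $\|E_k\|\le6k\gamma\sqrt m$ for $k\le T$, while $\|E_k\|\le1$ for $k>T$. Changing the rate to $\mu/\vartheta$ multiplies $E_k$ by $\vartheta^{k-1}$, so

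$$\gamma_0\le\frac{6\sqrt m\,\gamma}{(1-\vartheta)^2}+\frac{\vartheta^T}{1-\vartheta}<\frac{7\sqrt m\,\gamma}{(1-\vartheta)^2}.$$

Proposition 4 finishes the proof. ∎

## 6. Order of Abstractions for Time-Invariant Systems

Switching is unnecessary when the error is measured by the $\ell^2$ gain. For a stable transfer matrix $G$, let $n_N^{H}(\gamma)$ be the least order of a stable real time-invariant system $\hat G$, with feedthrough allowed, such that $\|G\otimes I_N-\hat G\|_\infty\le\gamma$. This sequence is again subadditive, and we put $\bar n^H=\lim n_N^H/N$. Each $n_N^H$ is computable by quantifier elimination over the reals.

**Theorem 11.** *Fix an integer $K\ge2$. No algorithm, given a square transfer matrix with finite impulse response, distinguishes $\bar n^H(1)\le1$ from $\bar n^H(1)\ge K$.*

*Proof.* We again use a rational error bound $\gamma$ and rescale at the end.

*Construction.* Let $m=|J|+1$. Consider matrices $Z$ with $N\times N$ blocks indexed by $J\cup\{0\}$, and write $Z[v,w]=\sum_{i,j}v_iw_jZ_{ij}$. Impose the conditions

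$$\begin{gathered}Z_{00}=I,\qquad Z_{jj}=Z_{0j}\ \ (j\in J),\qquad (Z_{0j})_{j\in J}\text{ solves (1)},\\ Z_{ij}=0\ \text{ for distinct answers }i,j\text{ to the same question}.\end{gathered}\tag{9}$$

Each equation prescribes $Z[v,w]$ as a multiple of $I$, for some unit vectors $v,w$. If projections $P_j$ solve (1) and $P_0=I$, then $Z_{ij}=P_iP_j$ solves (9), and so do the scalars $\tau(P_iP_j)\in[0,1]$. Find a rational scalar solution $Z^0$ with entries in $[0,1]$. If there is none, output the empty list.

Assign the slack $\kappa=0$ to each pair $(v,w)$ from (9). Add the pairs $(e_0,e_j)$, $j\in J$, with slack $\kappa=1$. For a small rational $\varrho>0$, put

$$\Lambda=2m+4m^2/\varrho,\qquad\gamma=\Lambda+2\varrho .$$

List the matrices $\theta(\Lambda-\kappa)vw^\top$, with $\theta\in\{\pm1,\pm\mathrm i\}$, as $(\psi_c)_{c\in\mathbb Z_Q}$. Allow repetitions, and arrange that $\psi_0=0$ and $\psi_{-c}=\bar\psi_c$. With $\zeta_c=e^{2\pi\mathrm ic/Q}$, consider on the unit circle

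$$\zeta^{-Q}\sum_c\Big|\frac1Q\sum_{l=0}^{Q-1}(\zeta/\zeta_c)^l\Big|^2\psi_c .$$

The weights are nonnegative and sum to one. The function is a real polynomial in $\zeta^{-1}$, with value $\psi_c$ at $\zeta_c$. Round its coefficients to obtain a rational polynomial $\Psi$ within $\varrho$ of it on the circle. The instance is

$$G(z)=z^{-1}\big(Z^0+\Psi(z^T)\big).$$

The numbers $\varrho$ and $T\ge2$ are specified below, with $\varrho$ chosen first.

*Condition (C).* The matrix $Z=(P_iP_j)$ has rank $N$, so $\hat G=z^{-1}Z$ has order $N$. Put $D=Z^0\otimes I-Z$. Then $\|D\|\le2m$, and $\|D[v,w]\|\le\kappa$ for every listed pair. Splitting the output and input spaces along $v$ and $w$ gives, for $|\theta|\le1$,

$$\|\theta(\Lambda-\kappa)vw^\top\otimes I+D\|\le\left\|\begin{pmatrix}\Lambda&2m\\2m&2m\end{pmatrix}\right\|\le\Lambda+\frac{4m^2}{\Lambda-2m}=\Lambda+\varrho .$$

By convexity and the rounding bound, $\|G\otimes I-\hat G\|_\infty\le\gamma$.

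*Condition (S).* Let $\hat G=\sum_{k\ge0}\hat G_kz^{-k}$ have order at most $KN$ and error at most $\gamma$. Its Hankel operator has rank at most $KN$ and norm at most $M=2\gamma+m$. Hence

$$\operatorname{rk}\hat G_1\le K,\qquad \sum_kk\|\hat G_k\|_2^2\le KM^2 .$$

Average $z(G\otimes I-\hat G)(z)$ over the solutions of $z^T=\zeta$. This gives

$$\|D+\Psi(\zeta)\otimes I-R(\zeta)\|\le\gamma,\qquad D=Z^0\otimes I-\hat G_1,\qquad R(\zeta)=\sum_{l\ge1}\hat G_{1+lT}\zeta^{-l}.$$

The mean of $\|R\|_2^2$ on the circle is at most $KM^2/T$. Compute $h>0$ such that, for each $c$, we have $\|\Psi-\psi_c\|\le2\varrho$ on an arc of normalized length $h$. Choose $T\ge KM^2/(h\varrho^2)$. Each arc then contains a point where $\|R\|_2\le\varrho$.

At such a point for $\psi_c=\theta(\Lambda-\kappa)vw^\top$, we obtain

$$\operatorname{Sym}\big(\bar\theta\,(D-R)[v,w]\big)\preceq(\kappa+4\varrho)I .$$

Put $Y_\theta=\operatorname{Sym}(\bar\theta D[v,w])$. By (F2), $\|(Y_\theta-\kappa I)_+\|_2\le5\varrho$. Since $D[v,w]=\sum_\theta\theta\,(Y_\theta)_+$, it follows that

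$$D[v,w]\text{ is within }20\varrho\text{ in }\|\cdot\|_2\text{ of a matrix of operator norm at most }4\kappa.\tag{10}$$

In particular, $\hat G_1$ satisfies each equation of (9) up to $20\varrho$. These equations are consistent and act entrywise on the blocks. So $\hat G_1$ is within $c_0\varrho$ of an exact solution $Z$, where $c_0\ge20$ is computable from the game and independent of $N$. Let $L=52K$, with $\eta$ as in Lemma 8, and choose $\varrho\le\eta/c_0$.

The matrices $X_j=Z_{0j}$ solve (1). For each question $t$, the matrix $\operatorname{diag}_a(X_{ta})$ is a submatrix of $Z$. By (F3), there are $X'_j$ within $\eta$ of $X_j$ with $\sum_a\operatorname{rk}X'_{ta}\le K$ for every $t$.

By (10), each $X_j'$ is within $3\eta$ of a matrix of operator norm at most $5$. Multiplying by the projection onto the range of $X'_j$ gives $\|X_j'\|_2\le5\sqrt{\operatorname{rk}X_j'}+3\eta$. Therefore

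$$\sum_a\|X'_{ta}\|_2^2\le50K+18|J|\eta^2\le51K .$$

Lemma 8 gives $\omega_N\ge2^{-18}L^{-7}$, and Lemma 5 applies. ∎

### 6.1. From infinite networks to finite clusters

One could try to recover the savings by abstracting clusters of a size computed from the subsystem. This fails in all three settings.

**Corollary 12.** *Let $\varphi:\mathbb N\to\mathbb N$ be computable. In each of Theorems 7, 9 and 11, write the second alternative as $\bar n(\gamma)\ge R$. There is an instance, of bit length $\ell$, that satisfies the first alternative and has*

$$n_N(\gamma)>RN\qquad\text{for all }N\le\varphi(\ell).$$

*Proof.* Suppose not. Given a machine, compute its game and the list of instances, and let $N_0$ be the largest value of $\varphi(\ell)$ on the list, or $0$ if the list is empty. If the machine halts, (C), our supposition and (S) give $\omega_N\ge\delta$ for some $N\le N_0$. If it does not halt, no such $N$ exists. For fixed $N$, the inequality $\omega_N\ge\delta$ is decidable by quantifier elimination. This would decide the halting problem. ∎

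The case $N=1$ shows that subsystem-wise abstraction loses an unbounded factor.

## 7. Example

The difference between the switching regimes can be seen without games. Consider a link that delays its input by one step and loses the sample whenever the mode changes:

$$y(k+1)=\begin{cases}u(k),&\sigma(k+1)=\sigma(k),\\0,&\text{otherwise.}\end{cases}$$

With $S=\mathbb Z_M$, it is realized by $A_s=0$, $B_s=e_s$ and $C_s=e_s^\top$. Take $\gamma=1/10$. The $M$ reachable states $e_s$ have pairwise $|\cdot|_0$-distance $1$, so (8) gives

$$n_1(\gamma)\ge\bar n^{\rm ind}(\gamma)\ge\frac{\log(M/4)}{2\log30}.$$

Now let all links switch together. If $O_s$ is the cyclic shift by $s$, then $\tau(O_{s_0}^\top O_{s_1})$ equals $1$ for $s_0=s_1$ and $0$ otherwise. Apply Lemma 6 to these products with $r=10001$, and put

$$\hat A_s=0,\qquad \hat B_s=(O_s\otimes I)\Gamma,\qquad \hat C_s=\hat B_s^\top .$$

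Proposition 4 gives $\bar n^{\rm com}(\gamma)\le10001$ for every $M$. The constant is not optimized, but it is independent of the number of modes, while the compositional order grows without bound.

## 8. Conclusions

For linear abstractions driven by the same inputs and modes as the concrete network, a scale-free error guarantee does not imply a nearly minimal order. Uncoupled subsystems can share abstract states, the savings are unbounded, and neither the savings nor the cluster size needed to obtain them can be computed. Under common switching, this persists with arbitrarily large slack in both order and error. Under independent switching and for time-invariant $H_\infty$ reduction, we proved it at a prescribed error. With independent switching and a relaxed error and rate, Theorem 10 bounds the compositional order exponentially in the scale-free order. We do not know whether a linear bound holds.
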